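\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cp}{\mathbb{C}_{+}}
\newcommand{\Cpb}{\overline{\mathbb{C}}_{+}}
\newcommand{\Hi}{\mathcal{H}^\infty}
\newcommand{\A}{\mathcal{A}}
\newcommand{\w}{\omega}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}

\title{Coprime Factorization of Time-Delay Systems and a Parity Law\\
for the Controllers of Plants with Commensurate Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
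Frequency domain design for a time-delay plant begins with a coprime factorization.
The usual constructions exclude root chains that approach the imaginary axis. We
treat proper retarded and neutral multi-input-multi-output (MIMO) plants with no
condition on their root chains. For arbitrary real delays, we show that a coprime
factorization over $\Hi$ exists if and only if a spherical derivative obeys a
pointwise bound. For commensurate delays, we reduce this bound to an algebraic test
and attach to the plant finitely many rational numbers, its contact orders. A
stabilizable plant with commensurate delays can be stabilized by a ratio of
quasi-polynomials if and only if every contact order is an even integer. In that
case such controllers also come arbitrarily close to the optimal $\Hi$ performance
for stable proper rational weights. Otherwise they all fail, whatever delays they
use, but a stabilizing controller can be built by adding a finite impulse response
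(FIR) Hilbert transformer and, if some order is not an integer, a fractional lag.
\end{abstract}

\section{Introduction}

Before the performance of a feedback loop can be optimized, one has to know whether
the plant can be stabilized and what the controller must be made of. A plant is
stabilizable in the input-output sense exactly when it has a coprime factorization
over $\Hi$ \cite{Smith}. This theorem does not say how to recognize such a plant
from its coefficients. Nor does it say whether a plant made of integrators and
delays has a controller made of the same elements.

For time-delay systems, what is known depends on the position of the root chains.
\begin{enumerate}
\item \emph{Pole chains that stay to the left of the imaginary axis}: B\'ezout
factorizations for commensurate delays are constructed in \cite{KKT}. Optimal $\Hi$
controllers are obtained in \cite{FOT}, and their FIR structure is derived in
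\cite{MM} for input/output delays. Gumussoy \cite{G} gives the factorization and the
FIR structure for a class of single-input-single-output (SISO) plants with internal
delays. He assumes that no pole or zero chain approaches the axis, and notes that
stabilization without this assumption is not well understood.
\item \emph{Pole chains that stay to the right of the imaginary axis}: Such SISO
plants cannot be stabilized by a proper controller if they are strictly proper. For
bi-proper plants, a factorization and controllers are given in \cite{GO}.
\item \emph{Pole chains that approach the imaginary axis}: Stability tests, and
results on stabilization by rational controllers, are given for particular families
in \cite{PB,BFP}. Many fractional plants of this type are shown in \cite{NB} to have
no rational fractional controller of commensurate order. Two particular plants are
proved stabilizable in \cite{BY}. To our knowledge there is no general test, either
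for stabilizability or for the existence of a controller with finitely many delays.
\end{enumerate}

In this paper we settle both questions for all proper retarded and neutral MIMO
plants with commensurate delays. The first is decided by an algebraic inequality.
The second is decided by the rates $|\re s|\asymp|s|^{-r}$ at which the root chains
of a spectral density of the plant approach the axis. \emph{A stabilizable plant has
a controller whose entries are ratios of quasi-polynomials if and only if every
exponent $r$ is an even integer} (Theorem~\ref{thm:parity}). For instance,
\[
P(s)=\frac{1}{(s+1)^{\rho}\,(1+e^{-s})},\qquad \rho=1,2,\dots,
\]
is always stabilizable, but it has such a controller only for even $\rho$. For odd
$\rho$, neither incommensurate delays nor fractional powers of $s$ in the controller
help.

We also identify what is missing. Every stabilizable plant with commensurate delays
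is stabilized once we admit a windowed Hilbert transformer, which is an FIR filter,
and a fractional lag. The lag is not used if all exponents are integers. When all
exponents are even, neither element can lower the infimum of the $\Hi$ cost for
stable proper rational weights (Theorem~\ref{thm:perf}). For plants with arbitrary
real delays we obtain an analytic criterion for stabilizability
(Theorem~\ref{thm:normal}).

Several tools are borrowed. The description of stabilization by minors and
projections belongs to the algebraic theory of \cite{Sule,Quadrat}. Treil and Wick
\cite{TW} characterize bounded analytic projections of finite rank by a pointwise
bound together with a Carleson measure condition. Theorem~\ref{thm:normal} says that
for delay plants the pointwise bound alone suffices, and it uses the same Green
potential. For SISO plants this bound defines the normal functions of \cite{LV}. Our
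rescaling argument is of the type surveyed in \cite{Zalcman}, and the splitting of
measures in Section~\ref{sec:perf} follows \cite{Glicksberg}.

Section~\ref{sec:def} fixes the setting. Section~\ref{sec:fact} studies the
existence of coprime factorizations. Section~\ref{sec:ctrl} proves the parity law,
constructs the controllers and treats their performance. Examples are given in
Section~\ref{sec:ex} and final remarks in Section~\ref{sec:conc}.

\subsection*{Notations}
\begin{tabbing}
\hspace{3.1cm}\=\kill
$j$ \>: the imaginary unit,\\
$\Cp,\ \Cpb$ \>: the open and the closed right half plane,\\
$\Hi$ \>: bounded analytic scalar or matrix functions on $\Cp$,\\
$h^\natural(s)$ \>: $\overline{h(\bar s)}$; the function $h$ is \emph{real} if $h^\natural=h$,\\
$\|\cdot\|,\ \|\cdot\|_\infty$ \>: the Euclidean or induced norm, and its supremum,\\
$\|v\wedge v_1\|$ \>: the norm of the exterior product, $(\|v\|^2\|v_1\|^2-|\bar v^Tv_1|^2)^{1/2}$,\\
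$c,\ K$ \>: positive constants that may change from line to line,\\
$a\asymp b$ \>: $cb\le a\le Kb$.
\end{tabbing}

\section{Definitions and assumptions}\label{sec:def}

\begin{definition}
A \emph{quasi-polynomial} is a finite sum $\sum_i p_i(s)e^{-h_is}$ with real
polynomials $p_i$ and real $h_i\ge0$. A \emph{delay transfer function} is a ratio of
quasi-polynomials. A \emph{fractional} delay transfer function is obtained by
letting each $p_i$ be a real linear combination of products of powers
$(s+a)^\alpha$, $a\ge0$, $\alpha\in\R$. A \emph{(fractional) delay controller} is a
matrix of (fractional) delay transfer functions.
\end{definition}

Delay controllers include all finite interconnections of rational blocks, point
delays and FIR blocks with piecewise exponential-polynomial impulse responses. In
particular they include the controllers of \cite{G,MM}.

The plant is $P(s)=Q_n(s)/q_d(s)$, where $q_d$ is a quasi-polynomial and $Q_n$ is a
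$p\times m$ matrix of quasi-polynomials.

\begin{assumption}\label{as:proper}
The delay-free term of $q_d$ is nonzero, and no polynomial in $q_d$ or $Q_n$ has a
larger degree.
\end{assumption}
\begin{assumption}\label{as:comm}
The delays in $q_d$ and $Q_n$ are integers.
\end{assumption}

Assumption~\ref{as:proper} holds throughout. It says that the plant is proper and of
retarded or neutral type. It implies that $P(s)$ tends to a constant $P_\infty$ as
$\re s\to\infty$. Limits of this kind are always uniform in $\im s$.
Assumption~\ref{as:comm} covers all commensurate delays by a change of time scale,
and it is not used in Lemma~\ref{lem:minors} or Theorem~\ref{thm:normal}.

\begin{definition}
Let $\Gamma=\left[\begin{smallmatrix}I\\P\end{smallmatrix}\right]$. A real
meromorphic matrix $C$ on $\Cp$ \emph{stabilizes} $P$ if $\det(I+CP)\not\equiv0$ and
\[
E(P,C)=\Gamma\,(I+CP)^{-1}\begin{bmatrix}I&C\end{bmatrix}\in\Hi .
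\]
It is \emph{proper} if it is bounded on some right half plane. A \emph{coprime
factorization} is a representation $P=ND^{-1}$ with $N,D\in\Hi$ such that $XD+YN=I$
for some $X,Y\in\Hi$.
\end{definition}

We encode the plant in one column vector. For a set $J$ of $m$ rows, let
$\Gamma_J=S_J\Gamma$ be the corresponding square submatrix of $\Gamma$, where $S_J$
selects the rows. The index $0$ denotes the first $m$ rows, so $\Gamma_0=I$. Form
the column of quasi-polynomials $q_d^m\det\Gamma_J$. Under Assumption~\ref{as:comm},
view its entries as polynomials in $s$ and $z=e^{-s}$ and remove their greatest
common divisor. The largest degree in $s$, say $\nu$, is attained by the delay-free
term of entry $0$. This survives the removal of a divisor, because degrees add and
setting $z=0$ cannot raise them. Dividing by a constant multiple of $(s+1)^\nu$, we
obtain a real column $f$ with
\begin{equation}\label{eq:f}
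f_J=f_0\det\Gamma_J,\qquad f\in\Hi,\qquad f_0(s)\to1\ \text{ as }\re s\to\infty .
\end{equation}
For a SISO plant, $f$ is a scalar multiple of $[\,1\ \ P\,]^T$.

\begin{definition}
The \emph{spherical derivative} of an analytic vector $v$ is
$v^\#=\|v\wedge v'\|/\|v\|^2$.
\end{definition}

It does not change when $v$ is multiplied by a scalar meromorphic function, so it
extends across the zeros of $v$. Away from these zeros, the Riesz measure of
$\log\|v\|$ is $\pi^{-1}(v^\#)^2\,dA$, where $dA$ is area. For a SISO plant,
$f^\#=|P'|/(1+|P|^2)$.

Under Assumption~\ref{as:comm} we write $f(s)=f(s,e^{-s})$. Here $f(s,z)$ is a
polynomial in $z$, of degree $n$ say, with proper rational coefficients, and
$f_0(\infty,0)=1$. Freezing the frequency gives the polynomial vector
$f_\w(z)=f(j\w,z)$. Coprime polynomials in two variables have finitely many common
zeros, so $f_\w$ has no zero when $|\w|$ is large. For large $\w>0$ the
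Fej\'er--Riesz theorem gives
\begin{equation}\label{eq:Delta}
\Delta(\w,z):=z^nf(-j\w,1/z)^Tf(j\w,z)=\alpha_\w^2\,V_\w(z)\prod_{i=1}^n(z-w_i(\w)),
\qquad V_\w(z)=\prod_{i=1}^n\bigl(1-\overline{w_i(\w)}z\bigr),
\end{equation}
with $|w_i(\w)|<1$ and $\alpha_\w>0$. Thus $\|f_\w\|=\alpha_\w|V_\w|$ on $|z|=1$.
Since $\log\alpha_\w$ is the mean of $\log\|f_\w\|$ on this circle, we have
$1/2\le\|f_\w(0)\|\le\alpha_\w\le K$. The roots $w_i$ are bounded algebraic
functions of $\w$. For large $\w$ they are therefore Puiseux series, that is,
convergent power series in a root of $1/\w$.

\begin{definition}
The \emph{contact orders} of $P$ are the rational numbers $r_i\ge0$ determined by
$1-|w_i(\w)|\asymp\w^{-r_i}$ as $\w\to+\infty$. Their least common denominator is
denoted by $d$.
\end{definition}

If $r_i>0$, the equation $e^{-s}=w_i(-js)$ defines a chain of roots of the spectral
density $f(-s)^Tf(s)$ with $\re s\asymp|s|^{-r_i}$; see \eqref{eq:chain} below. If
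no root chain of $q_d$ approaches the axis, as in \cite{G}, all contact orders are
$0$, which counts as even.

\begin{definition}
Fix a real even $C^\infty$ function $\chi$ supported in $[-\frac12,\frac12]$ with
$\chi(0)=1$. The \emph{FIR Hilbert transformer} is
\[
\eta(s)=\frac1\pi\,\mathrm{p.v.}\!\int_{1/2}^{3/2}\frac{\chi(t-1)}{1-t}\,e^{-st}\,dt
=\frac{e^{-s}}{\pi}\int_{-1/2}^{1/2}\chi(t)\,\frac{\sinh st}{t}\,dt .
\]
\end{definition}

The function $\eta$ is real and entire. Integration by parts shows that
$(e^s\eta(s))'=O((1+|s|)^{-M}e^{\re s/2})$ on $\Cpb$ for every $M$. Dirichlet's
integral gives $e^{j\w}\eta(j\w)\to j$ as $\w\to+\infty$. Hence, for all $M$ and
$\sigma$,
\begin{equation}\label{eq:eta}
|\eta(s)|\le Ke^{-\re s/2}\ \text{ on }\Cpb,\qquad
\eta(s)=je^{-s}+O(|s|^{-M})\ \text{ for }0\le\re s\le\sigma,\ \im s\to+\infty .
\end{equation}

We use Carleson's corona theorem \cite{Garnett} in the following form. If a finite
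column $F$ is analytic on a disc or half plane and $c\le\|F\|\le K$, then $GF=1$ for
some analytic row $G$, and $\|G\|_\infty$ is bounded in terms of $c$, $K$ and the
length of $F$.

\section{Coprime Factorization of Time-Delay Systems}\label{sec:fact}

The first lemma replaces the matrix problem by one scalar equation.

\begin{lemma}\label{lem:minors}
Let $\F\supset\R$ be a field of real meromorphic functions on $\Cp$ that contains
the entries of $P$ and $f$. Then $P$ has a stabilizing controller over $\F$ if and
only if there is a row $g$ over $\F$ with
\begin{equation}\label{eq:g}
gf=1,\qquad fg\in\Hi .
\end{equation}
The controller can be chosen proper, with $(I+CP)^{-1}[\,I\ \ C\,]\to[\,I\ \ 0\,]$
as $\re s\to\infty$, and such that the entries of $E(P,C)$ are real polynomials in
those of $fg$.
\end{lemma}
\begin{proof}
Let $C$ stabilize $P$ and put $L=(I+CP)^{-1}[\,I\ \ C\,]$. Let $f_0g$ be the row of
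$m\times m$ minors of $L$. By the Cauchy--Binet formula, $L\Gamma=I$ gives $gf=1$,
and $fg$ is the matrix of $m\times m$ minors of $\Gamma L=E(P,C)$. This proves
\eqref{eq:g}.

Conversely, given $g$, put $L=\sum_Jf_0g_J\operatorname{adj}(\Gamma_J)S_J$ and
$E=\Gamma L$. Then $L\Gamma=I$. By Cramer's rule each entry of
$f_0\Gamma\operatorname{adj}(\Gamma_J)$ is zero or an entry of $\pm f$. So the
entries of $E$ are sums of entries of $\pm fg$. Hence $E$ and its upper block row
$L$ belong to $\Hi$. Let
\[
Z=\begin{bmatrix}I&0\\P_\infty&0\end{bmatrix},\qquad
L_0=L+LZ(I-E)=:[\,X\ \ Y\,].
\]
Then $L_0\Gamma=I$ and $\Gamma L_0=E+EZ(I-E)\in\Hi$. As $\re s\to\infty$ we have
$LZ=L\Gamma[\,I\ \ 0\,]+o(1)\to[\,I\ \ 0\,]$. Since $[\,I\ \ 0\,]E=L$, also
$L_0\to[\,I\ \ 0\,]$. Therefore $C=X^{-1}Y$ is proper, $X=(I+CP)^{-1}$, and
$E(P,C)=\Gamma L_0$.
\end{proof}

\begin{theorem}\label{thm:normal}
Let $P$ satisfy Assumption~\ref{as:proper}, with arbitrary real delays. The
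following are equivalent: $P$ is stabilizable; $P$ has a coprime factorization;
\begin{equation}\label{eq:normal}
\sup_{s\in\Cp}\ (\re s)\,f^\#(s)<\infty .
\end{equation}
\end{theorem}
\begin{proof}
The first two properties are equivalent for every matrix over the quotient field of
$\Hi$ \cite{Smith}.

Suppose that \eqref{eq:g} holds, and let $\Pi=fg$. Differentiating $\Pi f=f$ gives
$f'=\Pi'f+\Pi f'$, and $\Pi f'$ is parallel to $f$. By Cauchy's estimate,
$f^\#\le\|\Pi'\|\le\|\Pi\|_\infty/\re s$.

Now assume \eqref{eq:normal}. Let $d\mu=\pi^{-1}(f^\#)^2dA$ on $\Cp$ and
\[
U(s)=\int\mathcal G(s,\zeta)\,d\mu(\zeta),\qquad
\mathcal G(s,\zeta)=\log\left|\frac{s+\bar\zeta}{s-\zeta}\right|
=\frac12\log\left(1+\frac{4\re s\,\re\zeta}{|s-\zeta|^2}\right).
\]
We show that $U$ is bounded. The Riesz decomposition gives
$U\le\log(\|f\|_\infty/\|f\|)$. By \eqref{eq:f} there is $\sigma>0$ with
$\|f\|\ge1/2$ for $\re s\ge\sigma$, so $U$ is bounded there.

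Let $0<\re s<\sigma$ and $s'=\sigma+j\im s$. On $|\zeta-s'|\le6\sigma$, the norm of
the entire vector $(\zeta+1)^\nu f(\zeta)$ is at most $K$ times its value at $s'$,
with $K$ independent of $s$. By Jensen's formula the disc $|\zeta-s'|<3\sigma$ has
uniformly bounded $\mu$-measure. Split the integral into three parts.
\begin{itemize}
\item Outside this disc, $|\zeta-s|\ge\frac23|\zeta-s'|$. Hence
$\mathcal G(s,\zeta)\le\frac94\mathcal G(s',\zeta)$, and the contribution is at most
$\frac94U(s')$.
\item Inside this disc and for $|\zeta-s|\ge\frac12\re s$, we have
$\mathcal G\le\log5$.
\item For $|\zeta-s|<\frac12\re s$, the density of $\mu$ is at most $K(\re s)^{-2}$
by \eqref{eq:normal}. The area integral of $\mathcal G$ over this set is a constant
times $(\re s)^2$.
\end{itemize}
So $U$ is bounded. Let $B$ be analytic on $\Cp$ with exactly the common zeros of the
entries of $f$, counted with multiplicity. Then $\log\|f/B\|+U$ is harmonic, hence
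equal to $\re h$ with $h$ analytic. The vector $F=fe^{-h}/B$ has norm
$e^{-U}\asymp1$, so $GF=1$ for some $G\in\Hi$. The row $g=Ge^{-h}/B$ satisfies
\eqref{eq:g}, and so does the real row $(g+g^\natural)/2$. Lemma~\ref{lem:minors}
completes the proof.
\end{proof}

From now on Assumption~\ref{as:comm} is in force. The exponential can then be
removed from \eqref{eq:normal}. Consider the condition
\begin{equation}\label{eq:S}
\limsup_{\w\to+\infty}\ \max_{|z|\le1}\ (1-|z|)\,f_\w^\#(z)<\infty ,
\end{equation}
in which the derivative is taken with respect to $z$. It is a first order statement
about polynomial inequalities. For algebraic coefficients it is decided in finitely
many steps by quantifier elimination. We prove its necessity now and its sufficiency
in Section~\ref{sec:ctrl}.

\begin{lemma}\label{lem:frozen}
A stabilizable plant satisfies \eqref{eq:S}. If \eqref{eq:S} holds, then
\begin{equation}\label{eq:corona}
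\|f_\w(z)\|\asymp|V_\w(z)|\qquad\text{uniformly for }|z|\le1\text{ and large }\w>0 .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that \eqref{eq:S} fails. The maximum is a semialgebraic function of $\w$, so
it tends to infinity. A maximizer $a(\w)$, with $|a(\w)|<1$, can be chosen
semialgebraically \cite{vdD}, and it is a Puiseux series for large $\w$. Since
$f_0(\infty,0)=1$, the functions $f_\w^\#$ are uniformly bounded near $z=0$. Hence
$a(\infty)\ne0$.

Continue $a$ to a sector around the positive axis, where $a'(\w)=O(1/|\w|)$. For
large integers $k$ the contraction principle gives a solution $s_k=x_k+j\w_k$ of
$s=2\pi jk-\log a(-js)$, with $s_k-2\pi jk$ bounded. Taking real parts,
\begin{equation}\label{eq:chain}
x_k=-\log|a(\w_k)|+O(|x_k|/\w_k),\qquad\text{so}\qquad x_k\sim-\log|a(\w_k)|\ge1-|a(\w_k)|>0 .
\end{equation}
Put $v(\w)=f(j\w,a(\w))$ and $v_1(\w)=\partial_zf(j\w,a(\w))$. By the chain rule,
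the derivative of $f(s,e^{-s})$ at $s_k$ is $-jv'+(ja'-a)v_1$, evaluated at $-js_k$.
The vectors $v$ and $v\wedge v_1$ are nonzero Puiseux series. So $\|v'\|/\|v\|\to0$,
and their norms at $-js_k$ are asymptotic to their norms at $\w_k$. Thus
\[
f^\#(s_k)\ge(|a(\infty)|-o(1))\,f^\#_{\w_k}(a(\w_k))-o(1).
\]
With \eqref{eq:chain} this gives $x_kf^\#(s_k)\to\infty$. By
Theorem~\ref{thm:normal}, the plant is not stabilizable.

Now assume \eqref{eq:S}. The Poisson--Jensen formula reads
\[
\log\frac{\alpha_\w|V_\w(z)|}{\|f_\w(z)\|}
=\frac1\pi\int_{|\zeta|<1}\log\left|\frac{1-\bar\zeta z}{z-\zeta}\right|f_\w^\#(\zeta)^2\,dA(\zeta).
\]
The measure $\pi^{-1}(f_\w^\#)^2dA$ has mass at most $n$. The kernel is nonnegative,
and it is at most $\log5$ for $|\zeta-z|\ge\frac12(1-|z|)$. On the remaining disc
the density is at most $K(1-|z|)^{-2}$, and the area integral of the kernel is at
most $K(1-|z|)^2$. This proves \eqref{eq:corona}.
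\end{proof}

Since $|1-\bar w_iz|\ge1-|z|$, \eqref{eq:corona} implies that for $z,z'$ in the unit
disc
\begin{equation}\label{eq:harnack}
\|f_\w(z')\|\le K\left(1+\frac{|z-z'|}{1-|z|}\right)^{n}\|f_\w(z)\| .
\end{equation}
This also holds for large negative $\w$, because
$f_{-\w}(z)=\overline{f_\w(\bar z)}$.

We next magnify the plant near a root $w=w_i$ of contact order $r>0$. By the
definition of $r$,
\[
\log w(\w)=-j\vartheta(\w)-\lambda\w^{-r}+o(\w^{-r}),\qquad
\vartheta(\w)=\sum_{0\le\mu<r}\vartheta_\mu\w^{-\mu},\qquad
\vartheta_\mu\in\R,\quad\re\lambda>0 .
\]
Put $z(\w,u)=\exp(-j\vartheta(\w)-u\w^{-r})$. Then $f(j\w,z(\w,u))$ is a nonzero
Puiseux series whose coefficients are polynomials in $u$. Its leading term defines a
polynomial vector $\phi\neq0$:
\begin{equation}\label{eq:zoom}
f(j\w,z(\w,u))=\w^{-\mu_0}\bigl(\phi(u)+o(1)\bigr).
\end{equation}
This holds locally uniformly in $u$ as $|\w|\to\infty$, on every branch of the
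powers of $\w$. In particular, \emph{the same $\phi$ appears on all the rays}
$\w=te^{j\pi\ell}$, $t>0$, $\ell\in\Z$, each of which lies over the real axis.
Define the half planes
\[
H_\ell=\{u\in\C:\ \re(ue^{-j\pi\ell r})>0\}.
\]
If $r$ is an even integer, they coincide. Otherwise the rotations $e^{j\pi\ell r}$
form a nontrivial finite group, and
\begin{equation}\label{eq:cover}
\textstyle\bigcup_\ell H_\ell\supset\{u:\ \re u\ne0\}.
\end{equation}
This difference is the source of the parity law.

\begin{lemma}\label{lem:zoom}
Assume \eqref{eq:S}. Then $\vartheta$ is a polynomial in $1/\w$. If $r$ is not an
even integer, then $\phi$ is not a scalar polynomial times a constant vector.
\end{lemma}
\begin{proof}
Let $\psi(u)$ be the leading coefficient of $V_\w(z(\w,u))$ as $\w\to+\infty$. The
factor $1-\bar wz$ equals $(u+\bar\lambda)\w^{-r}+o(\w^{-r})$, so
$\psi(-\bar\lambda)=0$. For imaginary $u$ we have $|z|=1$ and
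$\|f_\w\|=\alpha_\w|V_\w|$. In the limit,
\begin{equation}\label{eq:psi}
\|\phi(u)\|=c\,|\psi(u)|\qquad\text{for }\re u=0 .
\end{equation}
In particular $\phi$ is not constant.

Suppose that $\vartheta_\mu\ne0$ for some noninteger $\mu$, and take the least such
$\mu$. On the rays $\ell=\pm1$,
\[
\log|z(\w,u)|\sim-\vartheta_\mu\sin(\pi\ell\mu)\,t^{-\mu}.
\]
On one of them, therefore, $|z|<1$ and $1-|z|\asymp t^{-\mu}$ for every fixed $u$.
On the other hand $z(\w,u)-z(\w,u')=O(t^{-r})=o(t^{-\mu})$. Then \eqref{eq:harnack}
gives $\|\phi(u')\|\le K\|\phi(u)\|$ for all $u,u'\in\C$. So $\phi$ is constant, a
contradiction.

Thus $\vartheta$ is real on all the rays. On ray $\ell$ and for $u\in H_\ell$ we
then have $|z|<1$ and $1-|z|\asymp t^{-r}$. By \eqref{eq:harnack}, a zero of $\phi$
in $H_\ell$ would force $\phi$ to vanish on all of $H_\ell$. If $r$ is not an even
integer, \eqref{eq:cover} shows that $\phi$ has no zero off the imaginary axis.
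Suppose that $\phi(u)=\varphi(u)v$ with $\varphi$ scalar and $v$ constant. By
\eqref{eq:psi}, the polynomials $\varphi(u)\overline{\varphi(-\bar u)}$ and
$\psi(u)\overline{\psi(-\bar u)}$ are proportional. So $\varphi$ vanishes at
$\lambda$ or at $-\bar\lambda$, which contradicts $\re\lambda>0$.
\end{proof}

\section{FIR Structure of Stabilizing and Suboptimal H-Infinity Controllers}\label{sec:ctrl}

We first show that a contact order which is not even excludes all delay controllers.
We then construct controllers under \eqref{eq:S}, and finally compare their
performance with the optimum.

\subsection{The obstruction}

\begin{lemma}\label{lem:obstruction}
Assume \eqref{eq:S}, and suppose that some contact order $r$ is not an even integer.
Then no row $g$ of delay transfer functions, of any length, satisfies
$\|f(s)g(s)\|\asymp1$ on $\Cp$. If $r$ is an odd integer, the same is true for
fractional delay transfer functions.
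\end{lemma}
\begin{proof}
Suppose that $g=g_n/g_d$ is such a row, where $g_d$ and the entries of $g_n$ are
quasi-polynomials. Let $h_1,\dots,h_v$ be their delays, and put
$\xi(k)=(e^{-2\pi jkh_i})_i$ for $k\in\Z$. The closure of $\xi(\Z)$ is a closed
subgroup of a torus. We restrict $k$ to multiples of its number of components. The
closure then becomes a connected torus $\mathbb G$, possibly a point. By recurrence
of rotations, every point of $\mathbb G$ is a limit of $\xi(k)$ along a sequence
$k\to+\infty$ and also along a sequence $k\to-\infty$.

Fix $\ell$, and let $u$ range over a bounded set. For large $k$ of sign $(-1)^\ell$,
the contraction principle gives a solution $\w_k(u)$ of
\[
\w=2\pi k+\vartheta(\w)-ju\w^{-r},
\]
with $\w_k-2\pi k$ bounded and $\arg\w_k\to\pi\ell$. Put $s_k=j\w_k$, so that
$e^{-s_k}=z(\w_k,u)$. By Lemma~\ref{lem:zoom},
$\im\vartheta(\w_k)=o(|\im\w_k|)$. Hence $\re s_k\sim\re(u\w_k^{-r})$. For
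$u\in H_\ell$ and large $|k|$, the point $s_k$ therefore lies in $\Cp$.

A sum $\sum p_i(s)e^{-h_is}$ takes at $s_k$ the value
\begin{equation}\label{eq:expand}
\sum_i\xi_i\,p_i(j\w)\exp\bigl(-h_i(j\vartheta(\w)+u\w^{-r})\bigr),\qquad
\xi=\xi(k),\quad\w=\w_k(u).
\end{equation}
Expand \eqref{eq:expand} as a convergent series in decreasing powers of $\w$. The
coefficients are polynomial in $u$, linear in $\xi$, and independent of $\ell$. If
the sum is not the zero function, they cannot all vanish on $\C\times\mathbb G$,
because $u\mapsto s_k(u)$ is injective and the zeros of the sum are isolated.

For each of $g_n$ and $g_d$, take the first coefficient that does not vanish
identically on $\C\times\mathbb G$. These coefficients are real analytic, and
$\mathbb G$ is connected. So at some $\xi\in\mathbb G$ both are nonzero polynomials,
$\gamma_n(u)$ and $\gamma_d(u)$. Let $k\to(-1)^\ell\infty$ with $\xi(k)\to\xi$. By
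\eqref{eq:zoom}, whenever $\gamma_d(u)\neq0$,
\[
f(s_k)g(s_k)=\w_k^{\mu_1}\bigl(\Phi(u)+o(1)\bigr),\qquad\Phi=\phi\gamma_n/\gamma_d .
\]
The real number $\mu_1$ and the nonzero rational matrix $\Phi$ do not depend on
$\ell$. The hypothesis $\|fg\|\asymp1$ forces $\mu_1=0$ and $\|\Phi\|\le K$ on every
$H_\ell$. By \eqref{eq:cover}, $\Phi$ is bounded on $\C$, hence constant. Its range
is spanned by $\phi(u)$ for all but finitely many $u$. This contradicts
Lemma~\ref{lem:zoom}.

If $r$ is odd, $H_0\cup H_{-1}$ is already dense. These two rays correspond to
$\arg s_k\to\pm\pi/2$, so they lie on the principal branch of every power
$(s+a)^\alpha$. For fractional $p_i$, the expansion of \eqref{eq:expand} is then the
same on both rays. Its exponents lie in finitely many sets
$\{\alpha,\alpha-1,\alpha-2,\dots\}$, so a first coefficient still exists. The rest
of the proof is unchanged.
\end{proof}

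\subsection{Construction of stabilizing controllers}

Assume \eqref{eq:S}. Let $b_i(\w)$ consist of the terms $a_\mu\w^{-\mu}$ of
$w_i(\w)$ with $\mu\le r_i$, and let $b_0=0$. By Lemma~\ref{lem:zoom}, $b_i$ is a
polynomial in $\w^{-1/d}$. Moreover
\begin{equation}\label{eq:trunc}
|b_i-w_i|=o(1-|w_i|)\qquad\text{as }\w\to+\infty,\quad 1\le i\le n .
\end{equation}
Let $b_i^*$ be the polynomial with conjugated coefficients, and define
\[
\beta_i(\w,z)=\frac{z-b_i(\w)}{1-b_i^*(\w)z}\quad(0\le i\le n),\qquad
\Lambda(\w,z)=\prod_{i=1}^n(1-b_i^*(\w)z).
\]

Two elementary facts will be used. The first is a perturbation estimate. Let
$|z|\le1$ and $|b|<1$, and let $|b'-b|$ and $|b''-\bar b|$ be at most
$\epsilon|1-\bar bz|$ with $\epsilon\le\frac12$. Then
\begin{equation}\label{eq:pert}
\left|\frac{1-b''z}{1-\bar bz}-1\right|\le\epsilon,\qquad
\left|\frac{z-b'}{1-b''z}-\frac{z-b}{1-\bar bz}\right|\le4\epsilon .
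\end{equation}

The second is Newton interpolation. For nodes $a_1,\dots,a_N$ in the unit disc,
repetitions allowed, put $B_k=\prod_{i\le k}(z-a_i)/(1-\bar a_iz)$. Let $h_0$ be
bounded and analytic in the disc. Define $c_k=h_k(a_{k+1})$ and
$h_{k+1}=(h_k-c_k)B_k/B_{k+1}$. Then
\begin{equation}\label{eq:newton}
h_0=\sum_{k<N}c_kB_k+h_NB_N,\qquad\|c_k\|\le\|h_k\|_\infty\le2^k\|h_0\|_\infty .
\end{equation}
The functions $B_0,\dots,B_N$ form a basis of the space of functions
$p(z)/\prod_i(1-\bar a_iz)$ with $\deg p\le N$. For $h_0$ in this space $h_N$ is a
constant, so \eqref{eq:newton} bounds all coordinates of $h_0$ independently of the
nodes.

\begin{lemma}\label{lem:high}
Assume \eqref{eq:S} and let $F=f(j\w,z)/\Lambda$. There is a row $G$, polynomial in
$\beta_0,\dots,\beta_n$ with constant coefficients, with the following properties.
\begin{enumerate}
\item[(i)] $\Lambda^2G$ is a polynomial in $\w^{-1/d}$ and $z$, equal to
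$e_0=[\,1\ 0\ \cdots\ 0\,]$ at $z=0$.
\item[(ii)] $F$ and $GF-1$ are polynomials in $\beta_0,\dots,\beta_n$ whose
coefficients are rational in $\w^{-1/d}$ and finite at $\w^{-1/d}=0$. Those of
$GF-1$ vanish there.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F_\w=f_\w/V_\w$ for large $\w>0$. By \eqref{eq:corona} and the corona theorem,
there are uniformly bounded rows $G_\w$ on the disc with $G_\w F_\w=1$. Add
$e_0(I-F_\w G_\w)/f_0(j\w,0)$ to $G_\w$. This keeps both properties and gives
$G_\w(0)=e_0/f_0(j\w,0)$.

Next we reduce the degree. Let $\Theta=\prod_i(z-w_i)/V_\w$. Formula
\eqref{eq:newton} with nodes $0,w_1,\dots,w_n$ gives $G_\w=G_1+z\Theta h$. Here
$G_1$ and $h$ are uniformly bounded, and $V_\w G_1$ is a polynomial of degree at
most $n+1$. By \eqref{eq:Delta}, the row
\[
\tilde F=\alpha_\w^{-2}z^nf(-j\w,1/z)^T/V_\w
\]
satisfies $\tilde FF_\w=\Theta$ and $\|\tilde F\|_\infty\le2$. Put
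\[
G_2=G_1+\frac{1-G_1F_\w}{\Theta}\,\tilde F=G_1+z(hF_\w)\tilde F .
\]
Then $G_2F_\w=1$, $G_2(0)=G_\w(0)$, and $G_2$ is uniformly bounded. The polynomial
$V_\w^2(1-G_1F_\w)$ has degree at most $2n+1$ and is divisible by $\prod_i(z-w_i)$.
So $V_\w^2G_2$ is a polynomial of degree at most $2n+1$.

Consequently $G_2=\sum_{k=0}^{2n+1}c_k(\w)B_k$ for the nodes
$0,w_1,\dots,w_n,w_1,\dots,w_n$, with bounded $c_k(\w)$ and $c_0(\w)\to e_0$. Choose
a sequence $\w\to+\infty$ along which all $c_k(\w)$ converge. Define $G$ by the same
sum, with the limits as coefficients and with $b_i$ in place of $w_i$. Then (i)
holds, because $z$ divides $B_k$ for $k\ge1$.

By \eqref{eq:trunc} and \eqref{eq:pert}, along the chosen sequence $F$ is bounded
and $GF\to1$, uniformly on the disc. Expand $F$ in the basis with nodes
$b_1,\dots,b_n$. Expand $GF-1$ in the basis whose nodes are $0$ and three copies of
$b_1,\dots,b_n$. By Cramer's rule the coordinates are rational in $\w^{-1/d}$. By
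\eqref{eq:newton}, along the sequence those of $F$ are bounded and those of $GF-1$
tend to zero. This proves (ii).
\end{proof}

The expansions in (ii) are identities between rational functions. They remain valid
for complex $\w$, and we may substitute $\w=-js$, $z=e^{-s}$.

\begin{lemma}\label{lem:bezout}
Assume \eqref{eq:S}. Let $\F=\R(s,e^{-s})$ if all contact orders are even integers,
and $\F=\R((s+1)^{-1/d},e^{-s},\eta)$ otherwise. There are a scalar multiple $F$ of
$f$ and a row $G$, with entries in $\F\cap\Hi$, such that $GF=1$.
\end{lemma}
\begin{proof}
We first find a scalar multiple $F$ of $f$ and a row $G$ over $\F$ such that
\begin{equation}\label{eq:atinf}
F=O(1),\qquad G=O(1),\qquad GF\to1\qquad\text{as }|s|\to\infty\text{ in }\Cpb .
\end{equation}
By passing to subsequences, it is enough to check this in three regimes:
$\re s\to\infty$; the \emph{upper regime}, where $\re s$ is bounded and
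$\im s\to+\infty$; and its mirror image, the \emph{lower regime}.

\emph{Step 1: the upper regime.} Let $s=x+jy$. The values of $b_i$ and $b_i^*$ at
$-js$ differ from their values at $y$ by $O(x/|y|)$. Also
$|1-\overline{b_i(y)}e^{-s}|\ge1-e^{-x}\ge cx$. By \eqref{eq:pert},
\begin{equation}\label{eq:strip}
|\beta_i(-js,e^{-s})|\le1+o(1),\qquad|\Lambda(-js,e^{-s})|\ge c\,|s|^{-\sum r_i}.
\end{equation}
So $F$ and $G$ of Lemma~\ref{lem:high} satisfy \eqref{eq:atinf} in the upper regime.

\emph{Step 2: all orders even.} Now $d=1$, and $1-b_ib_i^*$ is a polynomial in
$1/\w$ whose lowest term is $c\,\w^{-r_i}$. As $r_i$ is even, $|b_i(\w)|<1$ also for
large negative $\w$. Hence Step 1 applies to the lower regime. The $\beta_i$ are
clearly bounded as $\re s\to\infty$. So \eqref{eq:atinf} follows from
Lemma~\ref{lem:high}(ii).

It remains to obtain real coefficients. The map
$\sum a_\mu\w^{-\mu}\mapsto\sum\bar a_\mu e^{j\pi\mu}\w^{-\mu}$ is an automorphism
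of the field of Puiseux series, and it fixes $j\w$. It therefore permutes the roots
of $\Delta$, with multiplicities. It sends $w_i$ to $b_i^*(-\w)+o(\w^{-r_i})$, which
lies in the disc and has contact order $r_i$. So the list of the $b_i^*(-\w)$ is a
permutation of the list of the $b_i(\w)$. As functions of $s$, then, $\Lambda$ and
$F$ are real, and $\natural$ permutes the $\beta_i$. We replace $G$ by
$(G+G^\natural)/2$.

\emph{Step 3: the other cases.} The function $\Lambda$ and each entry of
$\Lambda^2G$ have the form $a=a_0+za_1(\w^{-1/d},z)$, where $a_0$ is a real constant
and $a_1$ is a polynomial. In the upper regime $(-js)^{-1/d}$ is a convergent power
series in $\tau=(s+1)^{-1/d}$. Fix $M>2\sum r_i$. Truncation gives real polynomials
$A_1,A_2$ with $a_1=A_1(\tau,z)+jA_2(\tau,z)+O(|s|^{-M})$. Define
\[
\hat a(s)=a_0+e^{-s}A_1(\tau,e^{-s})+\eta(s)A_2(\tau,e^{-s})\in\F .
\]
By \eqref{eq:eta}, $\hat a-a=O(|s|^{-M})$ in the upper regime, and $\hat a\to a_0$
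as $\re s\to\infty$. Put
\[
\hat F=f/\hat\Lambda,\qquad\hat G=\widehat{\Lambda^2G}\big/\hat\Lambda^2 .
\]
By \eqref{eq:strip}, $\hat F-F\to0$ and $\hat G-G\to0$ in the upper regime. So
$\hat F,\hat G$ satisfy \eqref{eq:atinf} there. Being real, they satisfy it in the
lower regime too. As $\re s\to\infty$ we have $\hat\Lambda\to1$ and $\hat G\to e_0$,
so $\hat G\hat F\to1$ by \eqref{eq:f}. We rename $\hat F,\hat G$ as $F,G$.

\emph{Step 4: finite frequencies.} In both cases $F$ and $G$ are meromorphic near
$\Cpb$. By \eqref{eq:atinf}, the vector $F$ has finitely many poles and zeros in
$\Cpb$. Remove them by multiplying $F$ by a real rational function equal to $1$ at
infinity. Then divide $G$ by $GF$. Now $GF=1$, and $G$ is bounded at infinity and
has finitely many poles in $\Cpb$. Since $F$ has no zeros, Hermite interpolation
gives a real stable proper rational row $R$ such that $1-RF$ vanishes at these poles
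to at least their orders. The row $R+(1-RF)G$ belongs to $\Hi$ and is a left inverse
of $F$.
\end{proof}

In the even case, the last step creates finitely many unstable pole-zero
cancellations, which is the mechanism behind the FIR blocks of \cite{G}. The filter
$\eta$ in Step 3 has another role. It multiplies by $j$ at high positive frequencies
and by $-j$ at high negative ones, up to a delay. We can now state the main result.

\begin{theorem}\label{thm:parity}
Let $P$ satisfy Assumptions~\ref{as:proper} and~\ref{as:comm}.
\begin{enumerate}
\item[(a)] $P$ is stabilizable if and only if \eqref{eq:S} holds. It then has a
proper stabilizing controller whose entries are real rational functions of
$(s+1)^{-1/d}$, $e^{-s}$ and $\eta(s)$.
\item[(b)] A stabilizable $P$ is stabilized by some delay controller if and only if
all its contact orders are even integers. The controller can then be chosen proper
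and with integer delays. If some contact order is an odd integer, no fractional
delay controller stabilizes $P$.
\item[(c)] A stabilizable SISO plant has a coprime factorization $P=N/D$ in which
$N$ and $D$ are delay transfer functions if and only if all its contact orders are
even integers. The factors $X$ and $Y$ can then be chosen as delay transfer
functions too.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity in (a) is Lemma~\ref{lem:frozen}. Assume \eqref{eq:S}, and take $F=af$ and
$G$ from Lemma~\ref{lem:bezout}, where $a\in\F$. The row $g=aG$ satisfies
\eqref{eq:g}. Lemma~\ref{lem:minors} then gives the controllers in (a) and (b). For
a SISO plant, $F=[\,D\ \ N\,]^T$ and $G=[\,X\ \ Y\,]$ give the factors in (c).

Conversely, by Lemma~\ref{lem:minors} a stabilizing (fractional) delay controller
yields a row $g$ of (fractional) delay transfer functions with
$1=|gf|\le\|fg\|\le K$. A coprime factorization as in (c) yields $g=D/f_0$, for
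which $fg=[\,D\ \ N\,]^T$ and so $\|fg\|\asymp1$. The remaining assertions follow
from Lemma~\ref{lem:obstruction}.
\end{proof}

\subsection{H-infinity performance of delay controllers}\label{sec:perf}

Let $W_0,W_1,W_2$ be real stable proper rational matrices, and put
\[
\mathcal J(C)=\|W_0+W_1E(P,C)W_2\|_\infty,\qquad
\gamma_{opt}=\inf\{\mathcal J(C):\ C\text{ stabilizes }P\}.
\]
This covers mixed sensitivity with proper weights and robust stabilization against
coprime factor uncertainty.

\begin{theorem}\label{thm:perf}
Let $P$ satisfy Assumptions~\ref{as:proper} and~\ref{as:comm}. If some delay
controller stabilizes $P$, then the infimum of $\mathcal J$ over proper stabilizing
delay controllers with integer delays is $\gamma_{opt}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:parity}, \eqref{eq:S} holds and all contact orders are even.
Write $\beta(s)=(\beta_i(-js,e^{-s}))_{i=0}^n$.

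\emph{Step 1: reduction.} Let $\A$ consist of the functions $h\in\C(s,e^{-s})$ that
are analytic on $\Cpb$ and satisfy $h(s)-h^\circ(\beta(s))\to0$ as $|s|\to\infty$ in
$\Cpb$, for some polynomial $h^\circ(x_0,\dots,x_n)$. We call $h^\circ$ a symbol of
$h$. The set $\A$ is a subalgebra of $\Hi$. It is closed under $\natural$ and
contains the stable proper rational functions. Its elements have limits as
$\re s\to\infty$.

Every polynomial is a symbol. Indeed, $h^\circ(\beta(s))$ has finitely many poles in
$\Cpb$, and a rational factor equal to $1$ at infinity removes them. By
Lemma~\ref{lem:high}(ii), the final $F$ and $G$ of Lemma~\ref{lem:bezout} have
entries in $\A$. So does the closed loop $E_0=\Gamma L_0$ that
Lemma~\ref{lem:minors} produces from them.

Let $C_*$ be any stabilizing controller, $E_*=E(P,C_*)$ and
$\gamma=\mathcal J(C_*)$. Since $E_0E_*=E_*$ and $E_*E_0=E_0$, we have
$E_*=E_0+E_0E_*(I-E_0)$. With $T_1=W_0+W_1E_0W_2$, $T_2=W_1E_0$ and
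$T_3=(I-E_0)W_2$, this gives $\|T_1+T_2E_*T_3\|_\infty=\gamma$. We claim that
\begin{equation}\label{eq:claim}
\gamma':=\inf\{\|T_1+T_2ZT_3\|_\infty:\ Z\text{ has entries in }\A\}\le\gamma .
\end{equation}

The claim implies the theorem. Replacing $Z$ by $(Z+Z^\natural)/2$ does not increase
the norm, so $Z$ may be taken real. The matrix $[\,X\ \ Y\,]=L_0+tL_0Z(I-E_0)$ is a
left inverse of $\Gamma$. The limit of $X$ as $\re s\to\infty$ is affine in $t$ and
equals $I$ at $t=0$, so it is invertible for all but finitely many $t$. For these
$t\in\R$, the proper controller $X^{-1}Y$ stabilizes $P$ with cost
$\|T_1+tT_2ZT_3\|_\infty$. Let $t\to1$.

\emph{Step 2: the points at infinity.} Let $\Omega_\infty$ be the set of limit
points of $\beta(j\w)$ as $\w\to\pm\infty$. All their coordinates have modulus $1$.
For large real $\w$ of either sign, a direct calculation gives
\begin{equation}\label{eq:mobius}
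\beta_i=\frac{\theta\beta_l+\kappa}{1+\theta\bar\kappa\beta_l},\qquad
\kappa=\frac{b_l-b_i}{1-b_i^*b_l},\qquad\theta=\frac{1-b_ib_l^*}{1-b_i^*b_l},
\end{equation}
with $|\kappa|<1$ and $|\theta|=1$. These two functions are rational in $\w$, so
each has the same limit at $+\infty$ and at $-\infty$. Let $\kappa_{il}$ be the
limit of $\kappa$. If $|\kappa_{il}|<1$, the M\"obius map in \eqref{eq:mobius}
converges uniformly on the closed disc to an automorphism $M_{il}$. If
$|\kappa_{il}|=1$, it converges locally uniformly in the open disc to the constant
$M_{il}\equiv\kappa_{il}$. Put $M_l=(M_{il})_{i=0}^n$ and
\[
\Omega_l=\{x\in\Omega_\infty:\ x_i=\kappa_{il}\text{ whenever }|\kappa_{il}|=1\}.
\]
Then $x=M_l(x_l)$ for $x\in\Omega_l$.

The sets $\Omega_0,\dots,\Omega_n$ cover $\Omega_\infty$. To see this, take a
sequence along which $\beta(j\w)\to x$. After passing to a subsequence, one index
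$l$ maximizes $|\partial_z\beta_l(\w,e^{-j\w})|$ for every term. Differentiating
\eqref{eq:mobius} gives $1-|\kappa|^2\le|1+\theta\bar\kappa\beta_l|^2$. Hence
\[
|\beta_i-\kappa|=\frac{1-|\kappa|^2}{|1+\theta\bar\kappa\beta_l|}\le\sqrt{1-|\kappa|^2},
\]
and $x\in\Omega_l$.

\emph{Step 3: a solution on each piece.} We find a bounded analytic matrix $Z_l$ on
the unit disc with
\begin{equation}\label{eq:local}
\|T_1^\circ(M_l(\zeta))+T_2^\circ(M_l(\zeta))\,Z_l(\zeta)\,T_3^\circ(M_l(\zeta))\|\le\gamma,
\qquad|\zeta|<1 .
\end{equation}
For $l=0$ we have $\beta(s+2\pi jk)\to M_0(e^{-s})$ for $s\in\Cp$. By Montel's
theorem, a subsequence of the means $N^{-1}\sum_{k=1}^NE_*(s+2\pi jk)$ converges to
a bounded function of period $2\pi j$. Write it as $Z_0(e^{-s})$. The singularity of
$Z_0$ at the origin is removable, and \eqref{eq:local} follows from the convexity of
the norm. If $r_l=0$, then $b_l$ is constant and $M_l=M_0\circ\beta_l^{-1}$, so we
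take $Z_l=Z_0\circ\beta_l^{-1}$.

Let $r_l>0$. By the intermediate value theorem there are real $\w_k\to+\infty$ with
$b_l(\w_k)=(1-\delta_k)e^{-j\w_k}$ and $0<\delta_k\to0$. Let $z_k(\zeta)$ be the
inverse of $\beta_l(\w_k,\cdot)$. On each disc $|\zeta|\le\varrho<1$ we have
$z_ke^{j\w_k}=1+O(\delta_k)$ and $1-|z_k|\ge c\delta_k$. For large $k$,
\[
s_k(\zeta)=j\w_k-\log\bigl(z_k(\zeta)e^{j\w_k}\bigr)=j\w_k+O(\delta_k)
\]
maps this disc analytically into $\Cp$. The values of $b_i,b_i^*$ at $-js_k$ and at
$\w_k$ differ by $o(\delta_k)$. By \eqref{eq:pert} and \eqref{eq:mobius},
$\beta(s_k(\zeta))\to M_l(\zeta)$. Any subsequential limit $Z_l$ of $E_*\circ s_k$
satisfies \eqref{eq:local}.

Fix $\epsilon>0$. The maps $M_l$ are continuous on the closed disc. Replace $Z_l$ by
a Taylor polynomial of $Z_l(\varrho\zeta)$ of high degree, with $\varrho$ close to
$1$. Then \eqref{eq:local} holds on the closed disc with $\gamma+\epsilon$ in place
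of $\gamma$.

\emph{Step 4: duality.} Choose $\hat\beta_i\in\A$ with symbol $x_i$. Let $\Omega$ be
the closure of the curve $((j\w+1)^{-1},\hat\beta(j\w))$, $\w\in\R$. It is compact,
and it is the disjoint union of a copy of the imaginary axis and $\Omega_\infty$.
Every $h\in\A$ extends continuously to $\Omega$, with $h=h^\circ$ on
$\Omega_\infty$, and its norm is unchanged.

By the Hahn--Banach theorem there is a matrix measure $\mu$ on $\Omega$, of total
variation $\|\mu\|\le1$ in the trace norm, such that
\[
\int\tr(T_1\,d\mu)=\gamma',\qquad\int\tr(T_2ZT_3\,d\mu)=0\quad\text{for all }Z\text{ over }\A .
\]
Call a measure with the second property annihilating. Suppose that $h\in\A$ and that
the powers $h^k$ converge boundedly, on the support of an annihilating measure, to
the indicator of a set. Replacing $Z$ by $h^kZ$ and using dominated convergence, we
see that the restrictions of the measure to this set and to its complement are
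annihilating.

Apply this first with $h=s/(s+1)$, which singles out $\Omega_\infty$. Then apply it
successively, for $l=0,\dots,n$, with a function whose symbol is
$\prod_{|\kappa_{il}|=1}(1+\bar\kappa_{il}x_i)/2$, which singles out $\Omega_l$
within $\Omega_\infty$. We obtain $\mu=\mu_{ax}+\sum_l\mu_l$. The terms are
annihilating and mutually singular, $\mu_{ax}$ is carried by the axis, and $\mu_l$
is carried by $\Omega_l$. Using a matrix over $\A$ with symbol $Z_l(x_l)$, we get
\[
\left|\int\tr(T_1\,d\mu_l)\right|\le(\gamma+\epsilon)\|\mu_l\| .
\]

For $\mu_{ax}$, use the Fej\'er means $Z^{(k)}$ of $E_*$ in the variable
$(s-1)/(s+1)$. They are stable, rational and uniformly bounded. The $T_i$ are
continuous on the axis, and the Fej\'er kernel is a positive approximate identity.
So $\limsup_k\|T_1+T_2Z^{(k)}T_3\|\le\gamma$ at every point of the axis. Fatou's
lemma gives $|\int\tr(T_1\,d\mu_{ax})|\le\gamma\|\mu_{ax}\|$. Adding these bounds
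yields $\gamma'\le\gamma+\epsilon$, which proves \eqref{eq:claim}.
\end{proof}

\section{Examples}\label{sec:ex}

A scalar factor depending only on $s$ changes neither $f_\w^\#$ nor the roots $w_i$.
We drop such factors below.

\begin{example}
Consider the single-delay neutral plants of the kind studied in \cite{PB},
\[
P(s)=\frac{p_0(s)}{p_1(s)+p_2(s)e^{-s}},\qquad\rho=\deg p_1-\deg p_0\ge1,\qquad
\left|\frac{p_2(j\w)}{p_1(j\w)}\right|^2-1\sim\delta\,\w^{-2k},
\]
with $\delta\ne0$ and $k\ge1$. Put $k=\infty$ if $|p_2|=|p_1|$ on the axis. Let
$a=p_2/p_1$ and $\epsilon=|p_0/p_1|\asymp\w^{-\rho}$, both evaluated at $j\w$. Then
\[
f_\w^\#(z)=\frac{|a|\epsilon}{|1+az|^2+\epsilon^2},\qquad
(1-|w_1|)^2\asymp\min_{|z|=1}\|f_\w\|^2=(1-|a|)^2+\epsilon^2 .
\]
So the contact order is $\min(\rho,2k)$. If $|a|\le1$, the maximum in \eqref{eq:S}
is at most $\frac12$. If $|a|>1$, it lies between $(|a|-1)/\epsilon$ and
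$(|a|-1)/\epsilon+\frac12$. Theorem~\ref{thm:parity} gives Table~\ref{tab:one}.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
Relative degree & Further condition & Stabilizable & By a delay controller\\
\hline
$\rho\le2k$ & $\rho$ even & yes & yes\\
$\rho<2k$ & $\rho$ odd & yes & no\\
$\rho>2k$ & $\delta<0$ & yes & yes\\
$\rho>2k$ & $\delta>0$ & no & no\\
\hline
\end{tabular}
\caption{Classification of the single-delay plants.}\label{tab:one}
\end{table}

The plant $1/(s+1+se^{-s})$ belongs to the second row, although all its poles are in
the open left half plane. The plant $(s+1)^{1-\rho}/(s+(s+1)e^{-s})$ has infinitely
many unstable poles. It belongs to the second row for $\rho=1$, to the first for
$\rho=2$, and to the last for $\rho\ge3$.
\end{example}

\begin{example}
Let $P(s)=(s+1)^{-\rho}(1+e^{-s})^{-k}$ with integers $\rho,k\ge1$, and put
$\epsilon=|j\w+1|^{-\rho}$. Then
\[
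(1-|z|)f_\w^\#(z)\le\frac{k\epsilon|1+z|^k}{|1+z|^{2k}+\epsilon^2}\le\frac k2 ,
\]
so $P$ is stabilizable. With $z=-e^{-\zeta}$, the equation $\Delta=0$ becomes
$(2-2\cosh\zeta)^k=-\epsilon^2$. To leading order
$(-\zeta^2)^k=-\epsilon^2$, which has no imaginary solution. So every contact order
is $\rho/k$, and a delay controller exists exactly when $2k$ divides $\rho$.
\end{example}

\begin{example}
For $\rho=k=1$ in the previous example, the Hilbert transformer alone is enough.
Take $\chi$ nonincreasing on $[0,\frac12]$ and $C=-\kappa\eta$ with $\kappa>0$. Put
$a(s)=-\eta(s)/(s+1)$. As $C\in\Hi$, stability follows from
\begin{equation}\label{eq:ex}
|1+e^{-s}+\kappa a(s)|\ge c\,\bigl(|1+e^{-s}|+|s+1|^{-1}\bigr),\qquad s\in\Cp .
\end{equation}
At a pole $jy$ of $P$ on the axis, $y$ is an odd multiple of $\pi$ and
\[
a(jy)=\frac{1}{y-j}\cdot\frac2\pi\int_0^{1/2}\chi(t)\,\frac{\sin yt}{t}\,dt .
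\]
The integral has the sign of $y$, because $\chi(t)/t$ decreases, and it tends to
$\pm\pi/2$. So $|\arg a(jy)|<\pi/8$ and $|a(jy)|\asymp1/|y|$. Since $\eta'$ is
bounded near the axis, $|\arg a|\le\pi/4$ and $|a|\asymp1/|s+1|$ on half discs of a
fixed radius around these poles. There \eqref{eq:ex} follows from
$\re(1+e^{-s})\ge0$. Elsewhere $|1+e^{-s}|\ge c$, and \eqref{eq:ex} holds for small
$\kappa$. Thus a single FIR filter stabilizes a plant that no fractional delay
controller can stabilize.
\end{example}

\section{Concluding remarks}\label{sec:conc}

A proper retarded or neutral plant with commensurate delays falls into one of three
classes. If \eqref{eq:S} fails, it cannot be stabilized. If \eqref{eq:S} holds and
all contact orders are even integers, delay controllers stabilize it and approach
the optimal $\Hi$ performance. In the remaining case no delay controller stabilizes
it, while an FIR Hilbert transformer and a fractional lag make stabilization
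possible.

Stability in this paper means finite $L^2$ gain. We make no claim about exponential
stability or about robustness to errors in the delays. For incommensurate plants we
have only the criterion of Theorem~\ref{thm:normal}. It is open which of these
plants admit a delay controller, and whether Theorem~\ref{thm:perf} extends to the
controllers of Theorem~\ref{thm:parity}(a).

\end{document}
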